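# THE LIMIT LAW OF DIVERGENT LIKELIHOOD RATIOS AND THE TEST FOR ONE MORE HIDDEN UNIT

Claude

*Autonomous unpublished manuscript*

In an unidentifiable model the likelihood ratio can diverge, and its limit law has been derived model by model from the special form of a covariance function. This paper proves a general limit theorem. If the tangent cone splits into regular pieces, each appreciably correlated with few others, then the centered log likelihood ratio converges to the standard Gumbel law. Neither stationarity nor a local expansion of the covariance is needed. The theorem is applied to the test of $K$ against $K+1$ hidden units in a tanh perceptron with unrestricted weights and inputs in a cube of any dimension. The limit is Gumbel, and the centering depends only on the sample size and the dimension. For a scalar input the centering is found explicitly.

*Key words and phrases.* Likelihood ratio, locally conic model, multilayer perceptron, Gumbel distribution, Wilks phenomenon.

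## 1. Introduction

Wilks' theorem calibrates the likelihood ratio (LR) test in every regular model. For unidentifiable models there is a general substitute when the normalized scores form a Donsker class: the LR converges to a functional of a Gaussian process on the tangent cone [Dacunha-Castelle and Gassiat (1997); Liu and Shao (2003)]. This covers neural networks with weights in a compact set [Rynkiewicz (2008)]. The bootstrap test of Tuvaandorj (2026) for an additional hidden unit also assumes compactness.

Without compactness the LR can diverge, as Hartigan (1985) discovered for normal mixtures. Fukumizu (2003) turned Hartigan's argument into a general criterion for locally conic models. He deduced divergence for perceptrons with a redundant hidden unit, and a lower bound of order $\log n$ when two units are redundant; see also Hagiwara (2002). He left the behavior with exactly one redundant unit open, noting that a single step function fitted to pure noise gives the order $\log\log n$ [Hayasaka, Toda, Usui and Hagiwara (1996)]. This is the case that arises whenever one tests whether a network needs another unit.

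Limit laws for divergent LRs are known in particular models, notably change points [Darling and Erdős (1956); Csörgő and Horváth (1997)] and Hartigan's mixture [Bickel and Chernoff (1993); Liu and Shao (2004)]. Their proofs reduce the problem to a stationary process whose tail can be computed. We show that the Gumbel law does not depend on such a computation. It follows from a rough count of the correlated directions in the tangent cone (Theorems 1 and 2).

We then determine the null law of the log LR statistic $T_n$ for $K$ against $K+1$ tanh units, in Gaussian regression and in classification, with no restriction on any weight. For inputs in $[0,1]^d$,

$$\operatorname{Prob}(T_n-m_{n,d}\le x)\to\exp(-e^{-x}),$$

where $m_{n,d}$ does not depend on $K$, the true network, the input density or the noise model (Theorem 3). Thus one table of critical values serves for all these null hypotheses. For $d=1$, Theorem 4 gives

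$$m_{n,1}=\log\log n+\tfrac12\log\log\log n+\log\log\log\log n+\tfrac12\log\frac{\pi^2-6}{27\pi^3}+o(1). \tag{1}$$

The fourfold logarithm is absent for step functions. It comes from the freedom to choose the width of the sigmoid.

## 2. Limit law of the likelihood ratio in locally conic models

### 2.1. Preliminaries

Let $Z_1,\dots,Z_n$ be i.i.d. with density $f_0$. Following Dacunha-Castelle and Gassiat (1997) and Fukumizu (2003), a *locally conic model* is a family $f(z;\alpha,\beta)$ in which, for each $\alpha$, the parameter $\beta$ ranges over an interval with left end 0 and $f(z;\alpha,0)=f_0(z)$. The scores $v_\alpha=\partial_\beta\log f(\cdot\,;\alpha,0)$ have mean 0 and variance 1, and they generate the tangent cone. Put

$$L_n(\alpha,\beta)=\sum_{i=1}^n\log\frac{f(Z_i;\alpha,\beta)}{f_0(Z_i)},\qquad U_n(\alpha)=\frac1{\sqrt n}\sum_{i=1}^nv_\alpha(Z_i).$$

Both the model and $f_0$ may depend on $n$. All processes are taken to be separable. The letters $c,C$ denote positive constants independent of $n$, and $\bar\Phi$ is the standard normal tail.

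### 2.2. The maximum of sparsely correlated Gaussian variables

**THEOREM 1.** *For each $N$, let $(G_1,\dots,G_N)$ be a centered Gaussian vector with unit variances and correlations $r_{ij}$. Suppose that, for some $\eta=o(1/\log N)$,*

$$D:=\max_i\#\{j:|r_{ij}|>\eta\}=N^{o(1)}.$$

*Put $u=\sqrt{2\log N}$. Then there are $t_N\sim u$ such that*

$$\operatorname{Prob}\bigl(u(\max_iG_i-t_N)\le x\bigr)\to\exp(-e^{-x}).$$

**REMARK.** Nothing is assumed about the values of the correlations exceeding $\eta$. In Berman (1964) they stay away from 1, and in Pickands (1969) and Hsing, Hüsler and Reiss (1996) they approach 1 in a prescribed way. The order of $\eta$ is sharp, since a common correlation $c/\log N$ adds a normal variable to the limit [cf. Mittal and Ylvisaker (1975)]. The weights $w_i$ below come from the change of measure of Siegmund and Yakir (2000).

**PROOF OF THEOREM 1.** Let $d_{ij}=\sqrt{2-2r_{ij}}$ be the $L^2$ distance, and define

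$$A_i=\{j:d_{ij}\le1\},\qquad B_i=\{k:|r_{jk}|\le\eta\text{ for all }j\in A_i\},\qquad w_i=\frac{e^{uG_i}}{\sum_{j\in A_i}e^{uG_j}}.$$

For large $N$ we have $|A_i|\le D$, $A_i\subset B_i^c$ and $|B_i^c|\le D^2$.

(a) *Centering.* Consider the continuous function $t\mapsto\sum_iE[w_i;\max_{A_i}G>t]$, and fix $0<\delta<1$. At $t=(1+\delta)u$ it is at most $ND\bar\Phi(t)\to0$. By Jensen's inequality and $r_{ij}\ge\frac12$ on $A_i$,

$$E[w_i\mid G_i=y]\ge\Bigl(\sum_{j\in A_i}e^{-uy(1-r_{ij})+u^2(1-r_{ij}^2)/2}\Bigr)^{-1}\ge D^{-1}e^{-u(u-y)_+/2}.$$

At $t=(1-\delta)u$ the function is therefore at least $N^{\delta-\delta^2-o(1)}\to\infty$. Choose $t_N$ at which it equals 1; then $t_N\sim u$.

Let $X$, $X_i$ and $Y_i$ be the maxima of $u(G_j-t_N)$ over all $j$, over $A_i$ and over $B_i$, respectively. Put

$$\mu_N(x)=\sum_iE[w_i;X_i>x],\qquad\text{so that }\mu_N(0)=1.$$

(b) *Isolation of high values.* Fix $0<\varepsilon\le\frac13$ and $\delta=\varepsilon^2/20$. Call $i$ *high* if $G_i\ge(1-\delta)u$. Call it *good* if, in addition, $G_i\le(1+\delta)u$ and every high $j\notin B_i$ has $d_{ij}<\varepsilon$. Since $G_i+G_j$ has variance $4-d_{ij}^2$, the expected number of high indices that are not good is at most

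$$N\bar\Phi((1+\delta)u)+D^2N^{1-(1-\delta)^2/(1-\varepsilon^2/4)}\to0. \tag{2}$$

Fix $x$. If $i$ is not high and $X_i>x$, then $w_i\le N^{-2\delta+o(1)}$. Also $\sum_i\operatorname{Prob}(X_i>x)\le N^{o(1)}$. Hence

$$\sum_iE[w_i;\ X_i>x,\ i\text{ not good}]\to0. \tag{3}$$

The same bounds give (3) with $w_ie^{-sG_i/u}$ in place of $w_i$, for any fixed $s>0$.

(c) *Exponential intensity.* For given $i$ and $s>0$, set $G_j'=G_j+sr_{ij}/u$, and use primes for quantities computed from $G'$. The Cameron–Martin formula reads

$$Ef(G)=E\bigl[f(G')\exp\{-sG_i/u-s^2/(2u^2)\}\bigr].$$

We always have $w_i\le w_i'\le e^sw_i$ and $X_i'\le X_i+s$.

Suppose that $i$ is good and $X_i>x$. The high indices of $A_i$ have $r_{ij}\ge1-\varepsilon$. They include the maximizer over $A_i$, and they carry all but a fraction $DN^{-2\delta+o(1)}$ of the denominator of $w_i$. Thus $X_i'\ge X_i+(1-\varepsilon)s$ and $w_i'\le(e^{\varepsilon s}+o(1))w_i$. Summing over $i$ and using (3), we obtain

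$$\begin{aligned}\mu_N(x+s)&\le(e^{-(1-2\varepsilon)s}+o(1))\mu_N(x)+o(1),\\ \mu_N(x+(1-\varepsilon)s)&\ge(e^{-(1+\varepsilon)s}-o(1))\mu_N(x)-o(1).\end{aligned}$$

Since $x,s,\varepsilon$ are arbitrary and $\mu_N(0)=1$, it follows that $\mu_N(x)\to e^{-x}$ for every $x$.

(d) *Independence.* Let $h$ and $\chi$ be bounded Lipschitz functions, with $h$ compactly supported and $\chi$ constant near $-\infty$. We use the Gaussian identity

$$\operatorname{Cov}(f(G),g(G))=\int_0^1\sum_{j,k}r_{jk}E[\partial_jf(G)\,\partial_kg(G^\theta)]\,d\theta,$$

where $G^\theta=\theta G+\sqrt{1-\theta^2}\,\tilde G$ and $\tilde G$ is an independent copy. Apply it to $f=w_ih(X_i)$ and $g=\chi(Y_i)$, smoothing the maxima if necessary. Only $j\in A_i$ and $k\in B_i$ contribute, and

$$\sum_j|\partial_jf|\le Cuw_i\mathbf 1\{X_i\in\operatorname{supp}h\},\qquad\sum_k|\partial_kg|\le Cu.$$

By (c), the covariances sum over $i$ to $O(\eta u^2)=o(1)$. Moreover, $|E\chi(Y_i)-E\chi(X)|\le D^2N^{-1+o(1)}$. Therefore

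$$\sum_iE[w_ih(X_i)\chi(Y_i)]=E\chi(X)\int h(x)e^{-x}\,dx+o(1). \tag{4}$$

(e) *Identification of the limit.* Let $i^*$ maximize $G$, and fix $a<b$. We claim that

$$\sum_{i\text{ good}}w_i\mathbf 1\{a<X_i\le b,\ Y_i\le a\}\le\mathbf 1\{a<X\le b\}. \tag{5}$$

If $i$ contributes to the sum, then $i^*$ is high and lies outside $B_i$. Hence $d_{ii^*}<\varepsilon$ and $X=X_i$. All contributing indices then lie in each other's sets $A_i$, so their weights add up to at most 1.

Conversely, suppose that all high indices are good, an event whose probability tends to 1 by (2). Then

$$(1-o(1))\mathbf 1\{a<X\le b\}\le\sum_iw_i\mathbf 1\{a<X_i\le b,\ Y_i\le b\}, \tag{6}$$

also for $b=\infty$. Indeed, let $I$ be the set of high indices at distance less than $\varepsilon$ from $i^*$. For $i\in I$ we have $X_i=X\ge Y_i$. A high member of $A_i$ is within $2\varepsilon$ of $i^*$, and so belongs to $I$ because $i^*$ is good. Thus $\sum_{i\in I}w_i\ge1-o(1)$ when $X>a$.

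Let $F$ be a subsequential limit of the distribution functions of $X$. By (3)–(6), at continuity points $a<b$,

$$F(a)(e^{-a}-e^{-b})\le F(b)-F(a)\le F(b)(e^{-a}-e^{-b}),\qquad1-F(a)\le e^{-a}.$$

Hence $F'(x)=e^{-x}F(x)$ and $F(\infty)=1$, which gives $F(x)=\exp(-e^{-x})$. $\square$

### 2.3. Gumbel law of the likelihood ratio

Let $\lambda=\lambda_n\to\infty$, $\beta_n=\lambda/\sqrt n$ and $b_n=\sqrt n\lambda^{-6}$, and assume $b_n\ge1$. Fix a constant $C_0$. A function $h$ has *size* $\delta$ if

$$E|h|^k\le\tfrac12k!\,\delta^2(C_0b_n)^{k-2}\qquad(k=2,3,\dots).$$

A class is *regular* if its members have size $C_0$ and, for every $0<\delta\le1$, it is covered by at most $(C_0/\delta)^{C_0}$ brackets whose widths have size $\delta$.

Define $w_{\alpha,\beta}$ by $\log(f/f_0)=\beta v_\alpha-\frac12\beta^2w_{\alpha,\beta}$. A bar denotes multiplication by the indicator of a set $\mathcal Z_n$ with $n\operatorname{Prob}(Z_1\notin\mathcal Z_n)\to0$. This set may be the whole space.

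**CONDITIONS ON THE TANGENT CONE (TC).**

1. The set of indices $\alpha$ is a union of $e^{(1+o(1))\lambda}$ nonempty *patches*. For some $\eta=o(1/\lambda)$, each patch is linked to at most $e^{o(\lambda)}$ patches. Here two patches are linked if they contain $\alpha,\alpha'$ with $|Ev_\alpha v_{\alpha'}|>\eta$.
2. On each patch, the classes $\{\bar v_\alpha\}$ and $\{\bar w_{\alpha,\beta}/b_n:0<\beta\le\beta_n\}$ are regular. Uniformly, $E(v_\alpha-\bar v_\alpha)^2\le\lambda^{-6}$ and $E\bar w_{\alpha,\beta}=1+o(\lambda^{-2})$.
3. The range of $\beta$ contains $[0,\beta_n]$, and $\log f(z;\alpha,\beta)$ is concave in $\beta$.

**THEOREM 2.** *Assume* TC. *Let $G$ be the centered Gaussian process with covariance $\operatorname{Cov}(\bar v_\alpha,\bar v_{\alpha'})$, and let $m_n$ be the $e^{-1}$-quantile of $\frac12(\sup_\alpha G)^2$. Then $m_n\sim\lambda$ and*

$$\operatorname{Prob}\Bigl(\sup_{\alpha,\beta}L_n(\alpha,\beta)-m_n\le x\Bigr)\to\exp(-e^{-x}).$$

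*The same limit holds for $\frac12(\sup_\alpha G)^2-m_n$.*

**REMARK.** The conclusion extends to any larger model whose remaining part has LR at most $(1-c)\lambda$ with probability tending to 1. That part needs only a first-order bound.

**PROOF OF THEOREM 2.** Write $\mathbb G_nh=n^{-1/2}\sum_i(h(Z_i)-Eh)$. We use the following inequality [Massart (2007), Theorem 6.8 and Corollary 6.9]. If a class has members of size $\delta$ and is covered, for each $t$, by $e^{H(t)}$ brackets with widths of size $t$, then with probability at least $1-2e^{-x}$,

$$\sup|\mathbb G_nh|\le C\Bigl\{\int_0^\delta\sqrt{H(t)}\,dt+\delta\sqrt x+\frac{(b_n+\delta)(H(\delta)+x)}{\sqrt n}\Bigr\}. \tag{7}$$

With probability tending to 1, all observations lie in $\mathcal Z_n$. By the Cauchy–Schwarz inequality, $\sqrt n|E\bar v_\alpha|\le\lambda^{-3}$ for large $n$. Applying (7) with $x=2\lambda$ to every patch gives $\sup|U_n|=O_p(\sqrt\lambda)$ and, uniformly in $\alpha$ and $\beta\le\beta_n$,

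$$L_n(\alpha,\beta)=\sqrt n\beta U_n(\alpha)-\tfrac12n\beta^2+o_p(1). \tag{8}$$

The right side is negative at $\beta_n$. By concavity, $\sup L_n=\frac12(\sup U_n)_+^2+o_p(1)$.

Cover the scores of each patch by brackets of size $\lambda^{-3}$, and choose a representative from each nonempty bracket. There are $N=e^{(1+o(1))\lambda}$ representatives. By (7) applied within the brackets, restricting $U_n$ to them changes its supremum by $O_p(\lambda^{-5/2})$. The same holds for $G$, by Dudley's bound and Gaussian concentration.

At the representatives, $G$ is within $\lambda^{-3}$ in $L^2$ of a Gaussian vector with covariances $Ev_\alpha v_{\alpha'}$, so their maxima also differ by $O_p(\lambda^{-5/2})$. By TC-1, Theorem 1 applies to this vector. This proves the assertions about $G$ and $m_n$.

It remains to compare $\mathbb G_n\bar v_\alpha$ and $G$ on the representatives. Consider $k$ independent centered vectors in $\mathbb R^N$ whose coordinates $\xi$ satisfy $E\xi^2\ge c$ and $Ee^{|\xi|/C}\le2$. Their normalized sum and its Gaussian counterpart give probabilities to any rectangle that differ by $O(\{\log^7(Nk)/k\}^{1/6})$ [Chernozhukov, Chetverikov and Kato (2017), Proposition 2.1]. Split the sample into $k=\lfloor\lambda^{10}\rfloor$ nearly equal groups, and multiply their centered sums by $\sqrt{k/n}$. Since $b_n\sqrt{k/n}\le\lambda^{-1}$, Bernstein's inequality verifies the moment condition. The error is $O(\lambda^{-1/2})$. $\square$

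We give two examples. The first is regression, $f=r(y|\varphi_0(x)+\beta s(x))q(x)$, where $\varphi_0$ is bounded and

$$r(y|u)=e^{yu-\psi(u)},\qquad\psi(u)=u^2/2\quad\text{or}\quad\psi(u)=\log(1+e^u). \tag{9}$$

With the appropriate base measures, these are the Gaussian and logistic noise models. Put

$$\epsilon=y-\psi'(\varphi_0(x)),\qquad\varrho=\psi''(\varphi_0)q,\qquad\|s\|^2=\int s^2\varrho\,dx.$$

For $\|s\|=1$ we have $v=\epsilon s$ and $w=2s^2\int_0^1(1-\theta)\psi''(\varphi_0+\theta\beta s)\,d\theta$. If $|s|\le Cb_n$ and $\beta\le\beta_n$, then

$$Ew=1+O(\lambda^{-5}),\qquad|\partial_sw|\le Cb_n,\qquad|\partial_\beta w|\le Cb_n|s|/\beta_n.$$

Consequently, *TC-2 and TC-3 hold without truncation if the functions $s$ in each patch are bounded by $Cb_n$ and have $L^2$ bracketing numbers at most $(C/\delta)^C$.*

The second is Hartigan's mixture $(1-b)N(0,I)+bN(\mu,I)$ in $\mathbb R^d$, with $1\le|\mu|\le(\log n)^\gamma$ and $0<\gamma<\frac12$. Take unit cubes in $\mu$ as patches, $\lambda=\gamma d\log\log n$ and $\mathcal Z_n=\{|z|\le2\sqrt{\log n}\}$. The correlations are at most $Ce^{-|\mu-\mu'|^2/4}$ in absolute value. The truncated scores are bounded by $n^{o(1)}$, and on each patch their $\mu$-derivatives have an envelope of bounded $L^2$ norm. Since $w=2\{\beta v-\log(1+\beta v)\}/\beta^2$, TC follows in the same way.

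## 3. Testing one more hidden unit in multilayer perceptrons

### 3.1. The model and its null law

Let $\mathcal M_H$ be the family of networks

$$\varphi(x)=b_0+\sum_{j=1}^Hb_j\tanh(a_j\cdot x+c_j),\qquad x\in[0,1]^d,$$

with all parameters unrestricted. We call $|a_j|$ the *slope* of the $j$th unit. The input density $q$ is positive and Lipschitz on the closed cube, and the noise model is one of the two in (9). The true function $\varphi_0$ has $K\ge0$ units, with $b_j^0\ne0$, $a_j^0\ne0$ and the pairs $(a_j^0,c_j^0)$ distinct up to sign. Write

$$L_n(g)=\sum_{i=1}^n\log\frac{r(Y_i|\varphi_0(X_i)+g(X_i))}{r(Y_i|\varphi_0(X_i))},\qquad\Lambda_H=\sup_{\varphi\in\mathcal M_H}L_n(\varphi-\varphi_0),$$

and let $T_n=\Lambda_{K+1}-\Lambda_K$.

**THEOREM 3.** *There are constants $m_{n,d}\sim d\log\log n$, depending only on $n$ and $d$, such that, for every $K$, $\varphi_0$, $q$ and noise model as above,*

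$$\operatorname{Prob}(T_n-m_{n,d}\le x)\to\exp(-e^{-x}).$$

**COROLLARY 1.** *Let $c_{n,d}(\alpha)$ be the upper $\alpha$-quantile of $T_n$ for $K=0$, $\varphi_0=0$, uniform inputs and Gaussian noise. The test that rejects when $T_n>c_{n,d}(\alpha)$ has asymptotic level $\alpha$ under every null hypothesis of Theorem* 3. *Its power against $\varphi_0+h/\sqrt n$ tends to $\alpha$ for every bounded function $h$.*

**REMARK.** The corresponding loss of local power for mixtures is due to Azaïs, Gassiat and Mercadier (2006).

### 3.2. Tangent cone of a redundant unit

Let $\sigma(z)=1/(1+e^{-z})$. Up to an additive constant, a hidden unit is a function $s(x)=b\sigma(a\cdot x+c)$. After reflecting some coordinates by $x_i\mapsto1-x_i$, we can write

$$s(x)=b\sigma(t-a\cdot x),\qquad a_i\ge0,$$

so that $|s|$ is largest at the corner 0. Put $\bar t=\max(t,1)$, and let $j_i$ be the least nonnegative integer with $a_i\le\bar t\,2^{j_i}$. The *type* $\tau$ of $s$ consists of the corner and the vector $j$. Set $|j|=\sum_ij_i$ and

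$$e_\tau(x)=\exp\Bigl(-\tfrac12\sum_i2^{j_i}x_i\Bigr),\qquad B_\tau=\prod_i[0,2^{-j_i}/d].$$

Lemma 1 in the Appendix shows that, for units $s,s'$ of types $\tau,\tau'$,

$$|s|\le C\|s\|2^{|j|/2}e_\tau,\qquad|\langle s,s'\rangle|\le C\|s\|\|s'\|2^{-\sum_i|j_i-j_i'|/2}. \tag{10}$$

From now on $\lambda=d\log\log n$. Let $\mathcal S_n$ be the set of units with $\lambda^8\le2^{|j|}\le n\lambda^{-12}$, and put $\Lambda^*=\sup_{s\in\mathcal S_n}L_n(s)$.

**PROOF OF THEOREM 3.** We find the law of $\Lambda^*$ and then prove that

$$T_n=\Lambda^*+o_p(1). \tag{11}$$

Inequalities involving the sample are asserted with probability tending to 1.

(a) *The law of $\Lambda^*$.* Take the types as patches. Their number is of order $(\log n)^d=e^\lambda$. By (10), TC-1 holds with $\eta=\lambda^{-2}$, and normalized units are bounded by $Cb_n$. Lemma 1 gives the bracketing bound, so Theorem 2 applies.

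Its Gaussian process is $W(s\sqrt\varrho/\|s\|)$, where $W$ is white noise for Lebesgue measure. Compare it with $W(s/\|s\|_2)$, where $\|\cdot\|_2$ is the unweighted norm. As in the proof of Theorem 2, both processes can be restricted to a common net with $\lambda^C$ points per type, at a cost of $O_p(\lambda^{-5/2})$.

Only $e^{(1-1/d+o(1))\lambda}$ types have $2^{j_i}<\lambda^8$ for some $i$. By a union bound, neither maximum occurs there. On the other types, (10) and the Lipschitz continuity of $\sqrt\varrho$ show that the two integrands differ by $O(\lambda^{-8})$ in $L^2$. The suprema therefore differ by $o_p(\lambda^{-1})$.

Thus $\Lambda^*-m_{n,d}$ has the Gumbel limit, where $m_{n,d}$ is the $e^{-1}$-quantile of

$$\tfrac12\sup_{s\in\mathcal S_n}W(s/\|s\|_2)^2. \tag{12}$$

This quantity depends only on $n$ and $d$.

(b) *Separation of the redundant unit.* Networks of fixed size form a VC-subgraph class [Karpinski and Macintyre (1997)]. Clipping $g$ at $\pm B$ lowers a term of $L_n(g)$ by at most $\frac12(|\epsilon_i|-B)_+^2$ in the Gaussian case, and by at most $Ce^{-B}$ in the logistic case. The clipped terms obey a uniform law of large numbers. Their mean is at most $-c\int\min(g^2,1)\,dx$, with $c$ independent of $B\ge1$. Taking $B$ large shows that $\int\min(g^2,1)\,dx\to0$ in probability, uniformly over $g\in\mathcal M_{K+1}-\varphi_0$ with $L_n(g)\ge0$.

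By Lemma 3, each such $g$ has the form $p+s$, where $s$ is a unit and $\varphi_0+p\in\mathcal M_K$ has slopes bounded by a constant $A_0$. For $g\in\mathcal M_K-\varphi_0$ we can take $s=0$. Using $\sigma(z)=1-\sigma(-z)$, we make the argument of $\sigma$ in $s$ nonpositive at the center of the cube. By Lemma 2 there is $A_1$, larger than $A_0$ and the true slopes, such that

$$\|p\|+\|s\|\le C\|p+s\|\qquad\text{if }|a|\ge A_1. \tag{13}$$

Let $\mathcal P$ be the cone of networks with at most $2K+1$ units and slopes at most $A_1$. By Lemma 2, its members of norm 1 are bounded in $C^d$, so they lie in a class with sup-norm entropy $O(1/\delta)$. Hence, uniformly for $p\in\mathcal P$ with $\|p\|\le\beta_n$,

$$L_n(p)=O_p(1)\sqrt n\|p\|-(\tfrac12+o_p(1))n\|p\|^2. \tag{14}$$

We shall repeatedly use concavity along rays: if $L_n(\theta g)<0$ for some $0<\theta\le1$, then $L_n(g)<0$. Together with (14), this gives $\sup_{\mathcal P}L_n=O_p(1)$, which disposes of the case $|a|<A_1$. We divide the remaining units into three ranges.

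(c) *Wide units, $2^{|j|}<\lambda^8$.* There are $O((\log\lambda)^d)$ types. By (13), $g/\|g\|$ is the sum of a function bounded in $C^d$ and a unit of bounded norm. Applying (7) to each type with $x=\log\lambda$ gives, uniformly,

$$\sum_i\epsilon_ig(X_i)=O_p(\sqrt{n\log\lambda})\,\|g\|.$$

The functions $g/\|g\|$ are bounded by $C\lambda^4$ and have $O((\log\lambda)^d)$ brackets of any fixed width. Their empirical norms thus converge uniformly to 1, by Chebyshev's inequality. So (14) holds for $g$ with $O_p(\sqrt{\log\lambda})$ in place of $O_p(1)$. The LR over this range is $O_p(\log\lambda)$.

(d) *Units in $\mathcal S_n$.* Chernoff's inequality gives $\sum_ie_\tau(X_i)\le Cn2^{-|j|}$ simultaneously for these types. Since $\psi''\le1$, for $\|p\|,\|s\|\le\beta_n$ we have

$$|L_n(p+s)-L_n(p)-L_n(s)|\le\sum_i|p(X_i)s(X_i)|\le C\lambda^22^{-|j|/2}\le C\lambda^{-2}. \tag{15}$$

By (8), (14) and (15), $L_n(p+s)<0$ when $\max(\|p\|,\|s\|)=\beta_n$. Concavity excludes larger norms. The LR over this range is therefore at most $\Lambda_K+\Lambda^*+o_p(1)$. Conversely, the sum of near maximizers for $\Lambda_K$ and $\Lambda^*$ belongs to $\mathcal M_{K+1}-\varphi_0$, and by (15) it attains this bound.

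(e) *Thin units, $2^{|j|}>n\lambda^{-12}$.* These can have arbitrarily large amplitude, and no quadratic expansion is available. First restrict attention to

$$\|p\|\le\beta_n,\qquad n\int\min(|s|,1)\,dx\le\lambda^{13}. \tag{16}$$

If $|s(0)|\le1$, Lemma 1 gives $|s|\le Ce_\tau$, and so $n\int|s|\,dx\le C\lambda^{12}$. If $|s(0)|>1$, it gives a type $\tau'$ with $\min(|s|,1)\le Ce_{\tau'}$ and $|s|\ge e^{-1}$ on $B_{\tau'}$. In that case $2^{-|j'|}$ is of the same order as $\int\min(|s|,1)\,dx$.

In either case we can lower the coordinates of the type to obtain $\min(|s|,1)\le Ce_\kappa$, where $\kappa$ is a type with $|j|=\lfloor\log_2(n\lambda^{-14})\rfloor$. There are only $O(e^{(1-1/d)\lambda})$ such types.

Let $R_\kappa=\{e_\kappa\ge e^{-\lambda^2}\}$. Each $R_\kappa$ contains at most $\lambda^{2d+15}$ sample points, and $|\epsilon_i|\le\lambda$ at all these points. Furthermore,

$$E\sum_\kappa\sum_{X_i\notin R_\kappa}(1+|\epsilon_i|)e_\kappa(X_i)\le Ce^\lambda\lambda^{14}e^{-\lambda^2/2}\to0.$$

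Write $L^\kappa$ for the part of $L_n$ coming from $R_\kappa$. Since $|L^\kappa(p)|\le\lambda^C/\sqrt n$, it follows that, uniformly,

$$L_n(p+s)=L_n(p)+L^\kappa(p+s)+o_p(1). \tag{17}$$

Clipping $p+s$ at $\pm\lambda$ lowers $L^\kappa$ by at most $o(1)$. A VC-subgraph class bounded by $B$ has, on $k$ points, a sup-norm $\delta$-net with at most $(CkB/\delta)^C$ elements [Anthony and Bartlett (1999), Theorem 12.2]. Taking $\delta=\lambda^{-2d-17}$, we may replace the clipped function by one of $\lambda^C$ vectors $h$ determined by the inputs, with error $o(1)$. As $E[e^{L^\kappa(h)}\mid X_1,\dots,X_n]=1$, a union bound gives

$$L^\kappa(p+s)\le\Bigl(1-\frac1{2d}\Bigr)\lambda. \tag{18}$$

We check that $L_n(p+s)<0$ whenever equality holds in one of the constraints (16). For the first constraint, this follows from (14), (17) and (18). For the second, we must have $|s(0)|>1$, and $B_{\tau'}\subset R_\kappa$ has volume at least $c\lambda^{13}/n$. By Chernoff's inequality, every such box contains at least $\lambda^{12}$ sample points. The approximating vector has $|h|\ge\frac14$ at these points, so

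$$E[e^{L^\kappa(h)/2}\mid X_1,\dots,X_n]\le e^{-c\lambda^{12}}.$$

A union bound now gives $L^\kappa(p+s)\le-\lambda^2$, as required.

Concavity removes the restriction (16). The LR over this range is thus at most $(1-\frac1{2d})\lambda+O_p(1)$. Since $\Lambda^*/\lambda\to1$ in probability, the range in (d) dominates the others, and (11) follows. $\square$

**PROOF OF COROLLARY 1.** The level follows from Theorem 3. The alternatives $\varphi_n=\varphi_0+h/\sqrt n$ are contiguous, so (11) remains valid under them. The bound (15) also holds with $p=h/\sqrt n$. Hence $\Lambda^*$ differs by $o_p(1)$ from the LR of the model $\{\varphi_n+s:s\in\mathcal S_n\}$ at $\varphi_n$. Step (a) applies to this model with the same $m_{n,d}$, because $\varrho$ changes only by a factor $1+O(n^{-1/2})$. $\square$

### 3.3. The centering for a scalar input

**THEOREM 4.** *For $d=1$, the constants of Theorem* 3 *satisfy* (1).

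The normalized units form a surface whose area diverges logarithmically near the step functions. We evaluate the resulting tail by the double sum method [Pickands (1969); Piterbarg (1996)].

**PROOF OF THEOREM 4.** Consider the positive units at the endpoint 0, and put $e^\xi=\bar t/a$. In $\mathcal S_n$, the parameter $t$ is arbitrary and $\xi$ ranges over an interval of length $(1+o(1))\log n$. Extend the units to $(0,\infty)$ and normalize them in $L^2(dx)$. By (10), this changes them by at most $Ce^{-c\lambda^8}$, which is negligible as in step (a) above. Call the resulting vectors $v$. The field $W(v)$ is stationary in $\xi$.

Put

$$I_0=\int\sigma'(z)^2dz=\frac16,\qquad I_2=\int z^2\sigma'(z)^2dz=\frac{\pi^2-6}{18}.$$

We shall prove that, as $u\to\infty$, uniformly for $1\le L\le u^2$,

$$\operatorname{Prob}\Bigl(\sup_{0\le\xi\le L,\ t}W(v)>u\Bigr)\sim L\,p(u),\qquad p(u)=\frac{\sqrt{I_0I_2}}{2\pi}u^2\log(u^2)\bar\Phi(u). \tag{19}$$

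(a) *The metric.* For $t\ge1$ put $\omega=1/t$, so that $v$ is proportional to $\sigma((1-xe^{-\xi})/\omega)$. Differentiation shows that the first derivatives of $v$ in $(\xi,\omega)$ have norm $O(\omega^{-1/2})$, and the second derivatives have norm $O(\omega^{-3/2})$. As $\omega\to0$,

$$\|dv\|_2^2=(1+o(1))\frac{I_0\,d\xi^2+I_2\,d\omega^2}{\omega}. \tag{20}$$

Let $\Delta=|\xi-\xi'|+|\omega-\omega'|$. A path that raises the width to at least $\min(\Delta,1)$ before changing $\xi$ gives $\|v-v'\|_2^2\le C\Delta$. For small $\omega,\omega'$ we also have

$$\|v-v'\|_2^2\ge c\min\{1,\Delta^2/(\omega+\Delta)\}. \tag{21}$$

If $|\xi-\xi'|$ is bounded below, (21) follows by comparison with step functions. Otherwise take $\xi=0$ and $\ell=\omega+\omega'+|\xi'|$, and substitute $x=1+\ell z$ with $|z|\le2$. The two functions become constants near 1 times $\sigma(-z/w)$ and $\sigma((z_0-z)/w')$, with $w+w'+|z_0|$ near 1. Their distance in $L^2[-2,2]$ is at least $c(|z_0|+|w-w'|)$. For nearby parameters this follows from the linear independence of $\sigma$, $\sigma'$ and $z\sigma'$. For the others it follows by compactness, with steps allowed as limits. Scaling back gives (21).

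(b) *Negligible widths.* We use small sets in the sense of Lemma 4. By (a), each dyadic layer $2^{-k-1}\le\omega\le2^{-k}$ above $u^{-2}$ is covered by $CLu^2$ small sets, namely squares of side $2^{-k/2}/u$. The region $\omega\le u^{-2}$ is covered by $CLu^2$ squares of side $u^{-2}$, which are also small. The same count holds for $t\le1$, where $v$ is Lipschitz in $(\xi,e^t)$. By Lemma 4, the parameters outside

$$u^{-2}\log u\le\omega\le1/\log u \tag{22}$$

contribute $O(Lu^2\bar\Phi(u)\log\log u)=o(Lp(u))$.

(c) *The main term.* Fix a large $R$. Tile (22), row by row, with rectangles of sides $R\sqrt{\omega/I_0}/u$ in $\xi$ and $R\sqrt{\omega/I_2}/u$ in $\omega$, where $\omega$ is taken at the bottom of the row. These sides are $o(\omega)$, and the number of rectangles is

$$(1+o(1))\,LR^{-2}\sqrt{I_0I_2}\,u^2\log(u^2).$$

By (20) and the bound on second derivatives, each rectangle with the metric $u\|v-v'\|_2$ is asymptotically a Euclidean square of side $R$. By Lemma 4, its exceedance probability is $(1+o(1))(1+R/\sqrt{2\pi})^2\bar\Phi(u)$, uniformly. Summing and letting $R\to\infty$ gives the upper bound in (19).

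For the lower bound, shrink each square concentrically to side $R-2\sqrt R$. By (21), distinct cells are now at distance at least $c\sqrt R/u$. Suppose that two cells are at distance at least $D/u$. For $v,v'$ in them, $2\le\|v+v'\|_2^2\le4-D^2/u^2$. If both values of the field exceed $u$, then

$$W\bigl((v+v')/\|v+v'\|_2\bigr)>u+D^2/(8u).$$

These normalized sums are covered by $CR^4$ small sets. The probability of an exceedance in both cells is therefore at most $CR^4e^{-D^2/8}\bar\Phi(u)$.

For $D\ge1$, at most $CD^8$ cells lie within $D/u$ of a given cell. If $D\ge cu$, this bound exceeds the total number of cells. Otherwise (21) gives $\Delta\le CD^2\sqrt\omega/u$. If this last bound is at most $\omega/2$, the cells in question have comparable sizes and number $O(D^4)$. If not, then $\Delta\le CD^4/u^2$, and the claim follows because all sides exceed $u^{-2}$.

The sum of the pair probabilities involving one cell is thus at most

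$$CR^4\bar\Phi(u)\sum_{D\ge c\sqrt R}D^8e^{-D^2/8}.$$

Bonferroni's inequality, followed by $R\to\infty$, completes the proof of (19).

(d) *The centering.* Let $m^*$ be the explicit expression in (1), and let $u=\sqrt{2(m^*+x)}$. There are two endpoints and two signs, and substitution gives $4(\log n)p(u)\to e^{-x}$. Let $M$ be the supremum of the field over all four families. A union bound gives

$$\limsup\operatorname{Prob}(M>u)\le e^{-x}. \tag{23}$$

For the other direction, retain in each family blocks of $\xi$-length $\lambda$, separated by gaps of length $\sqrt\lambda$. By (10), correlations between different blocks are at most $\eta=Ce^{-\sqrt\lambda/2}$. Let $W'$ be a version of the field with independent blocks, and let $\zeta$ be an independent standard normal variable. Slepian's inequality, applied with $\sqrt{1-\eta}\,W'+\sqrt\eta\,\zeta$, and (19) give

$$\limsup\operatorname{Prob}(M\le u)\le\exp(-e^{-x}). \tag{24}$$

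Put $\delta_n=m_{n,1}-m^*$. The Gumbel limit of (12) gives $\operatorname{Prob}(M\le u)=\exp(-e^{\delta_n-x})+o(1)$. Now (24) implies $\liminf\delta_n\ge0$, and (23), with $x\to\infty$, implies $\limsup\delta_n\le0$. $\square$

## 4. Conclusion

For a locally conic model with a large and sparsely correlated tangent cone, the standard Gumbel law takes the place of the chi-square law. Under TC, the local geometry of the cone affects only the centering. For the test of one more tanh unit, even the centering is free of the unknown parameters, so the test can be calibrated without bounding the weights.

The main term of (19) exceeds the neglected terms only by a slowly growing factor. Formula (1) should therefore not be expected to be accurate at practical sample sizes. We have not computed $m_{n,d}$ to within $o(1)$ for $d\ge2$. Other input domains and tests of several additional units are not covered by Theorem 3.

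## APPENDIX

### Lemmas for the proofs of Theorems 3 and 4

**LEMMA 1.** *Let $s$ be a unit of type $\tau$.*

(i) *We have $|s|\le C|s(0)|e_\tau$, and $|s|\ge e^{-1}|s(0)|$ on $B_\tau$. The bounds* (10) *hold.*

(ii) *The units of type $\tau$ and norm 1 have $L^2$ bracketing numbers at most $(C/\delta)^C$, uniformly in $\tau$.*

(iii) *If $|s(0)|>1$, there is a type $\tau'$ with $\min(|s|,1)\le Ce_{\tau'}$ and $|s|\ge e^{-1}$ on $B_{\tau'}$.*

**PROOF.** Put $y_i=2^{j_i}x_i$ and $z=a\cdot x/\bar t=\sum_i\alpha_iy_i$. Then $0\le\alpha_i\le1$, and $\alpha_i>\frac12$ unless $j_i=0$. Hence $z\ge(|y|_1-d)/2$ on the cube, and $z\le1$ on $B_\tau$. We have

$$s=s(0)f_t(z),\qquad f_t(z)=\sigma(t-\bar tz)/\sigma(t).$$

Considering $t\ge1$ and $t<1$ separately shows that $f_t(z)\le Ce^{-z}$ for $z\ge0$, and $f_t(z)\ge e^{-1}$ for $z\le1$. This proves the pointwise bounds and shows that $\|s\|$ is of order $|s(0)|2^{-|j|/2}$. Since $\int e_\tau e_{\tau'}\,dx\le C\prod_i2^{-\max(j_i,j_i')}$, (10) follows.

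For (ii), it suffices to bracket $f_t(\alpha\cdot y)$ in $L^2(dy)$, since the remaining scalar factor is bounded. Let $\theta$ be small and $Y=2\log(1/\theta)$. On $|y|_1>Y$, use the envelope $Ce^{-|y|_1/2}$. On $|y|_1\le Y$ there are three cases.

- For $t<-1/\theta$, the function is within $C\theta$ of $e^{-\alpha\cdot y}$.
- For $-1/\theta\le t\le\theta^{-2}$, it is Lipschitz in $(t,\alpha)$ with constant $CY\theta^{-2}$.
- For $t>\theta^{-2}$, it is within $C\theta$ of $\mathbf 1\{\alpha\cdot y<1\}$ outside the slab $|\alpha\cdot y-1|\le\theta$.

If the doubled slab meets $\{|y|_1\le Y\}$, then $\max_i\alpha_i\ge1/(2Y)$, so the intersection has volume at most $C\theta Y^d$. A parameter grid of mesh $\theta^4$ therefore gives $\theta^{-C}$ brackets of width $O(\theta^{1/4})$.

For (iii), note that $|b|>1$. Define $\tau'$ and $z$ with $\bar t$ replaced by $\max(1,t+\log|b|)$. Then $|s|\le e^{1-z}$ for $z\ge1$, and $|s|\ge e^{-1}$ for $z\le1$. The argument for (i) applies. $\square$

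**LEMMA 2.** *Consider networks $p$ with at most $m$ units and slopes at most $A$, the other parameters being arbitrary.*

(i) *For subcubes $I$ of any fixed side length, $\|p\|_{C^d}\le C\|p\|_{L^2(I)}$.*

(ii) *Let $s=b\sigma(a\cdot x+c)$ have nonpositive argument at the center of the cube. If $|a|$ exceeds a constant depending on $m$, $A$ and $d$, then $\|p\|+\|s\|\le C\|p+s\|$.*

**PROOF.** Write $p=P/Q$, where

$$Q(x)=\prod_j\frac{1+e^{2(a_j\cdot x+c_j)}}{1+e^{2c_j}}.$$

The functions $Q$ and $1/Q$ are uniformly bounded in $C^d$. The numerator $P$ is a combination of $2^m$ exponentials with bounded exponents. In each variable it therefore solves a monic linear differential equation of order $2^m$ with bounded constant coefficients.

Expand $P$ in products of the fundamental solutions of these equations. The products are linearly independent entire functions that depend continuously on the coefficients of the equations. By compactness, the coefficients of the expansion are at most $C\|P\|_{L^2(I)}$. This proves (i). It also bounds $P$ on compact complex sets by a multiple of $\|p\|_{L^2(I)}$.

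For (ii), let $I_\pm$ be the cubes of side $1/(8\sqrt d)$ whose centers are displaced by $\pm a/(4|a|)$ from the center of $[0,1]^d$. Let $z_0\le0$ be the argument of $\sigma$ at that center. Then $|s|\ge|b|e^{z_0}/2$ on $I_+$, and $|s|\le|b|e^{z_0-|a|/8}$ on $I_-$. Applying (i) on $I_-$ gives

$$\|p\|_2\le C\|p+s\|_2+Ce^{-|a|/8}\|s\|_2.$$

Since $\|s\|_2\le\|p+s\|_2+\|p\|_2$, the last term can be absorbed for large $|a|$. $\square$

The next lemma identifies tanh units by their complex poles, a device used by Fukumizu (1996). Related degenerations are analyzed by Bioli, Gonnella, Marcati and Pichi (2026).

**LEMMA 3.** *For each $H\ge K$ there are $\varepsilon_0,A_0>0$ such that every $\varphi\in\mathcal M_H$ with $\int\min\{(\varphi-\varphi_0)^2,1\}\,dx\le\varepsilon_0$ has at least $K$ units of slope at most $A_0$.*

**PROOF.** Otherwise there are networks $\varphi_k\to\varphi_0$ almost everywhere in which at most $K-1$ slopes stay bounded and the others tend to infinity. We pass to subsequences freely, and assume that the directions of the steep units converge. On almost every line meeting the cube, convergence still holds almost everywhere, the steep units remain steep, and the true units remain nonconstant and distinct up to sign. We may therefore assume $d=1$ and $a_j\ge0$.

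(a) *Removal of the steep units.* Choose an interval $I$ away from the limits of their centers $-c_j/a_j$. On $I$, write $\varphi_k=p_k+h_k$, where $p_k$ is a network with at most $K-1$ units of bounded slope, and $h_k$ is a combination of the functions $\sigma(-2|a_jx+c_j|)$ for the steep units. These functions extend analytically to $I+i\mathbb R$.

Clearing denominators gives $h_k=P_k/Q_k$, where $Q_k\to1$ uniformly on this strip and $P_k$ is a real exponential sum with at most $m=2^H$ terms. Such a sum has a bounded number of monotone pieces. After shrinking $I$, every $P_k$ is monotone on $I$.

Let $N_k=\max(1,\|p_k\|_{L^2(I)})$. By Lemma 2, we may assume that $p_k/N_k$ converges uniformly. Then $P_k/N_k$ converges almost everywhere, and by monotonicity it is bounded on compact subintervals of $I$.

Borwein and Erdélyi (1996) proved that a real exponential sum with $m$ terms satisfies

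$$|P'(y)|\le2m\delta^{-1}\sup_{|x-y|\le\delta}|P(x)|,$$

whatever its real exponents. Iteration gives $|P^{(l)}(y)|\le(2ml/\delta)^l\sup_{|x-y|\le\delta}|P(x)|$. Thus $h_k/N_k$ is uniformly bounded, and hence equicontinuous, in a complex neighborhood of each interior point $y$.

Each steep summand has mean zero over every vertical segment of length $\pi/a_j$ in the strip, as its geometric series shows. The composition of these averaging operators annihilates $h_k$. The lengths tend to zero, so $h_k(y)/N_k\to0$. It follows that $(p_k-\varphi_0)/N_k\to0$ uniformly on $I$. Therefore $N_k$ is bounded and $p_k\to\varphi_0$ on $I$.

(b) *Counting the remaining units.* By the proof of Lemma 2, we may assume that the numerators and denominators of $p_k$ converge locally uniformly in $\mathbb C$. Hence $p_k\to\varphi_0$ locally uniformly outside a discrete set.

For $a>0$, the function $b\tanh(az+c)$ has residue $b/a$ at each point of

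$$Z(a,c)=\{(-c+i\pi(l+\tfrac12))/a:l\in\mathbb Z\}.$$

If $a_j\to0$ or $|c_j|\to\infty$, the poles of that unit leave every compact set. The other units have at most $K-1$ distinct limits $(a,c)$. Integrating over small circles shows that the function

$$z\mapsto\operatorname{Res}_z\varphi_0=\sum_{j=1}^K(b_j^0/a_j^0)\mathbf 1_{Z(a_j^0,c_j^0)}(z)$$

is a pointwise limit of combinations of at most $K-1$ fixed indicators $\mathbf 1_{Z(a,c)}$. It therefore belongs to their span.

However, these indicators are linearly independent for distinct pairs $(a,c)$. In any finite family, the point $(-c+i\pi/2)/a$ of a member with largest $a$ belongs to no other member. This is a contradiction. $\square$

The last lemma is a form of Pickands' lemma. A set of unit vectors is *small* at level $u$ if, for a fixed constant $C_1$, it has diameter at most $C_1/u$ and is covered by $(C_1/\delta)^{C_1}$ balls of radius $\delta/u$ for every $0<\delta\le1$.

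**LEMMA 4.** *If $B$ is small at a large level $u$, then $\operatorname{Prob}(\sup_BW>u)\le C\bar\Phi(u)$. If $B=\{v_h:h\in[0,R]^2\}$ and $u\|v_h-v_{h'}\|_2/|h-h'|\to1$ uniformly as $u\to\infty$, then*

$$\operatorname{Prob}\Bigl(\sup_BW>u\Bigr)\sim(1+R/\sqrt{2\pi})^2\,\bar\Phi(u).$$

**PROOF.** Fix $v_0\in B$, taking $h=0$ in the second case, and put $r_v=\int vv_0\,dx$. The field $\zeta_v=u\{W(v)-r_vW(v_0)\}$ is independent of $W(v_0)$. Conditioning on $W(v_0)=u-y/u$ expresses the probability as

$$\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\int e^{y-y^2/(2u^2)}\operatorname{Prob}\Bigl(\sup_B\{\zeta_v-u^2(1-r_v)-yr_v\}>0\Bigr)\,dy.$$

By Dudley's bound and Gaussian concentration, $\sup_B\zeta_v$ has uniformly sub-Gaussian tails. This gives the first assertion and justifies dominated convergence. In the second case the integral tends to

$$E\exp\Bigl(\sup_{h\in[0,R]^2}\{h\cdot\Gamma-|h|^2/2\}\Bigr)=(1+R/\sqrt{2\pi})^2,$$

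where $\Gamma$ is standard normal in $\mathbb R^2$. $\square$

## REFERENCES

ANTHONY, M. and BARTLETT, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press.

AZAÏS, J.-M., GASSIAT, E. and MERCADIER, C. (2006). Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: Bounded and unbounded cases. *Bernoulli* **12** 775–799.

BERMAN, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* **35** 502–516.

BICKEL, P. and CHERNOFF, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical nonregular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift* 83–96. Wiley Eastern, New Delhi.

BIOLI, I., GONNELLA, I. C., MARCATI, C. and PICHI, F. (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.

BORWEIN, P. and ERDÉLYI, T. (1996). A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* **476** 127–141.

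CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

CSÖRGŐ, M. and HORVÁTH, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley, New York.

DACUNHA-CASTELLE, D. and GASSIAT, E. (1997). Testing in locally conic models and application to mixture models. *ESAIM Probab. Statist.* **1** 285–317.

DARLING, D. A. and ERDŐS, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

FUKUMIZU, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* **9** 871–879.

FUKUMIZU, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* **31** 833–851.

HAGIWARA, K. (2002). On the problem in model selection of neural network regression in overrealizable scenario. *Neural Comput.* **14** 1979–2002.

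HARTIGAN, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 807–810. Wadsworth, Belmont, CA.

HAYASAKA, T., TODA, N., USUI, S. and HAGIWARA, K. (1996). On the least square error and prediction square error of function representation with discrete variable basis. In *Proc. Conference on Neural Networks for Signal Processing* **6** 72–81. IEEE, New York.

HSING, T., HÜSLER, J. and REISS, R.-D. (1996). The extremes of a triangular array of normal random variables. *Ann. Appl. Probab.* **6** 671–686.

KARPINSKI, M. and MACINTYRE, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* **54** 169–176.

LIU, X. and SHAO, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* **31** 807–832.

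LIU, X. and SHAO, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* **123** 61–81.

MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Math. **1896**. Springer, Berlin.

MITTAL, Y. and YLVISAKER, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* **3** 1–18.

PICKANDS, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

PITERBARG, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. Amer. Math. Soc., Providence, RI.

RYNKIEWICZ, J. (2008). Asymptotic law of likelihood ratio for multilayer perceptron models. Available as arXiv:1011.6039.

SIEGMUND, D. and YAKIR, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6** 191–213.

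TUVAANDORJ, P. (2026). Bootstrap likelihood ratio tests: Quotient geometry and conditional inference. arXiv:2611.37598.
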